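# Noise Shortens the Horizon: A Trichotomy for Policy-Ratio Safety Certificates in Model-Free RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A task policy whose action probabilities are at most $\alpha$ times those of a safe base policy violates a property at most $\alpha^T$ times as often over $T$ steps. This bound underlies the SPoRt method and confines it to short episodes. We determine when the exponential is necessary. For every model of process noise on a general state space, with otherwise arbitrary time-homogeneous dynamics, the number of scenarios needed for a safety certificate is either of order $\alpha^T$ or polynomial in $T$. If the ratio is also bounded below, the cost is exponential, polynomial or subpolynomial, and a single number attached to the noise decides which. For bounded transition densities, the exponent $T$ drops to order $\ln T/\ln\ln T$, and this is optimal. For Gaussian noise on a bounded domain, the horizon disappears altogether. None of the bounds assumes mixing or continuity of the dynamics.

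## 1 Introduction

Reinforcement Learning (RL) improves a controller by trying variations of it. In a safety-critical system, each variation needs a guarantee before it is run. The scenario approach [Campi and Garatti, 2018] certifies one policy from its rollouts. SPoRt [Cloete et al., 2025] extends the certificate to every policy with $\pi_{\rm task}\le\alpha\pi_{\rm base}$, through the bound
$$\epsilon_{\rm task}\le\alpha^T\epsilon_{\rm base}.\tag{1}$$
Its authors identify the dependence on $T$ as the main limitation of the method and leave its reduction to future work.

Other recent certificates also rest on likelihood ratios or importance weights [Prinster et al., 2026; Tangri and Calliess, 2026]. When the ratio is bounded on both sides, composition theorems from differential privacy permit $\ln\alpha$ of order $T^{-1/2}$ [Dwork et al., 2010]. This is the best possible without assumptions on the environment [Kairouz et al., 2015], and for fixed $\alpha$ the cost remains exponential.

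The closest horizon-free results concern finite models. With $k$ states, a factor $\alpha^{O(k)}$ appears in finite-memory hypothesis testing [Hellman and Cover, 1970], in Markov chain perturbation [O'Cinneide, 1993] and in finite-horizon RL [Zhang et al., 2022, Lemma 5]. Gridding [Soudjani and Abate, 2013] does not carry these results over to continuous states, because the grid must be refined as $T$ grows. Perturbation bounds on general state spaces typically rely on ergodicity [Mitrophanov, 2005].

Following Hellman and Cover, we regard the environment as a tester that watches the actions and tries to fail only under the task policy. The tester must keep its evidence in the state, and noise limits how much it can keep. We show that this limit determines the cost of certification. Our contributions are:

1. A classification of all noise models by the number of scenarios they require (Section 3).
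2. Explicit bounds under a two-sided ratio. These are of optimal order for bounded densities, and horizon-free under a stronger condition on the noise (Section 4).
3. A polynomial bound under the original one-sided constraint of SPoRt (Section 5).

Sections 6 and 7 apply the results to training and to systems with additive noise. Appendix A treats Linear Temporal Logic (LTL), and Appendix B contains the proofs.

## 2 Models, Policies and Properties

An *environment* is a time-homogeneous Markov Decision Process (MDP) with standard Borel state and action spaces and transition kernel $p$. Its states are a set $\mathcal S$, in which episodes start, and two absorbing states: a hazard $\mathsf h$ and a goal $\mathsf g$.

The *safety* property is violated if $s_T=\mathsf h$. The time-bounded *reach-avoid* property is violated if $s_T\ne\mathsf g$. We mean safety unless we say otherwise, and write $\epsilon_T(\pi)$ for the violation probability of a policy $\pi$.

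The base policy is stationary. A task policy may depend on time and on the whole history, and has density $w$ with respect to $\pi_{\rm base}(\cdot\mid s_t)$. Fix $\alpha>1$. We call the task policy *one-sided* if $w\le\alpha$, as in SPoRt, and *two-sided* if $1/\alpha\le w\le\alpha$. Throughout, $\epsilon_{\rm base}\in(0,1]$ is an upper bound on $\epsilon_T(\pi_{\rm base})$, and $\epsilon_{\rm task}=\epsilon_T(\pi_{\rm task})$.

### 2.1 Noise as a Limit on Memory

**Definition 1.** For $\omega\in(0,1]$, the *code size* $n(\omega)$ is the supremum of the number of disjoint measurable sets $B\subseteq\mathcal S$ such that each satisfies $p(B\mid s,a)>\omega$ for some $(s,a)$.

Thus $n(\omega)$ counts the messages that one transition can transmit with success probability above $\omega$. It is nonincreasing in $\omega$, and $n(1)=0$.

A *noise model* is a nonempty set $\mathcal P$ of probability measures on $\mathcal S$. An environment is *built on* $\mathcal P$ if each $p(\cdot\mid s,a)$ is a mixture of members of $\mathcal P$ and the point masses at $\mathsf h$ and $\mathsf g$. The mixture may depend on $(s,a)$ in any measurable way. The code size of $\mathcal P$ is defined as above, with members of $\mathcal P$ in place of transition laws. It bounds the code size of every environment built on $\mathcal P$.

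**Definition 2.** The *retention* and the *reliable code size* of a noise model are
$$\omega^*=\sup\{\omega:n(\omega)=\infty\},\qquad n_0=\lim_{\omega\uparrow1}n(\omega),$$
where $\omega^*=0$ if all code sizes are finite.

## 3 Data-Driven Certificates and Their Cost

Fix a noise model and an acceptable violation probability $\epsilon_{\max}\in(0,1)$. Define
$$\Gamma_1(T)=\sup\{1/\epsilon_T(\pi_{\rm base}):\ \epsilon_T(\pi_{\rm task})>\epsilon_{\max}\},$$
where the supremum is over environments built on $\mathcal P$, base policies and one-sided task policies. Define $\Gamma_2(T)$ in the same way for two-sided task policies.

These quantities measure the cost of a scenario certificate. Suppose we approve all admissible task policies whenever $N$ base rollouts show no violation. The worst-case probability of a wrong approval is $(1-1/\Gamma_i)^N$. Confidence $1-\beta$ therefore takes about $\Gamma_i\ln(1/\beta)$ scenarios. Bound (1) gives $\Gamma_2\le\Gamma_1\le\alpha^T/\epsilon_{\max}$.

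**Theorem 1.** *For every noise model, every $\alpha>1$ and every $\epsilon_{\max}\in(0,1)$, the following hold as $T\to\infty$.*

| Retention | One-sided cost $\Gamma_1(T)$ | Two-sided cost $\Gamma_2(T)$ |
|---|---|---|
| $\omega^*=1$ | $\Theta(\alpha^T)$ | $e^{\Theta(T)}$ |
| $0<\omega^*<1$ | $T^{\Theta(1)}$ | $T^{\Theta(1)}$ |
| $\omega^*=0$ | $T^{n_0+o(1)}$ | $T^{o(1)}$ |

The scenario count implied by (1) is thus of the right order exactly when the noise admits arbitrarily large, almost error-free codes. No noise model has a cost strictly between polynomial and exponential. The upper bounds follow from the non-asymptotic results of the next two sections.

## 4 Property Violation under a Two-Sided Ratio

**Theorem 2.** *In any environment, for any $\eta\in(0,1]$, put*
$$H=8n(\eta)+5+8\,\frac{(n(1/2)+1)\ln(T+5)+\ln(e/\epsilon_{\rm base})}{\ln\bigl(1+\frac1{10\eta}\bigr)}.$$
*Every two-sided task policy satisfies $\epsilon_{\rm task}\le\alpha^{2H}\epsilon_{\rm base}$. For reach-avoid, the same holds with $H$ multiplied by $\ln(e/\epsilon_{\rm base})$.*

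Suppose all transition laws are dominated on $\mathcal S$ by one measure of total mass $\kappa$. For example, if $\mathcal S$ has finite volume and the densities are at most $p_{\max}$, take $\kappa=p_{\max}\operatorname{vol}(\mathcal S)$. Then $n(\omega)\le\kappa/\omega$, which gives the following.

**Corollary 1.** *Let $\kappa>1$, $T\ge3$ and $L=\ln T+\kappa^{-1}\ln(1/\epsilon_{\rm base})$. Then one may take*
$$H=O\bigl(\kappa L/\ln(1+L)\bigr).$$
*For the noise model of all densities bounded by $\kappa$ on a unit cube, as $T\to\infty$,*
$$\Gamma_2(T)=\alpha^{\Theta(\kappa\ln T/\ln\ln T)},\qquad\Gamma_1(T)=T^{\lfloor\kappa\rfloor+o(1)}.$$
*The constants in $O$ and $\Theta$ are absolute.*

Bounded densities do not remove $T$ entirely, because rare transitions can still carry a great deal of information. To exclude this, we require codes to stay small after the next state is reweighted.

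**Definition 3.** The *reweighted code size* $n^*$ is the supremum, over bounded measurable $\psi\ge0$, of the number of disjoint measurable sets $B\subseteq\mathcal S$ such that each satisfies
$$\int_B\psi\,dp(\cdot\mid s,a)>\frac14\int_{\mathcal S}\psi\,dp(\cdot\mid s,a)\quad\text{for some }(s,a).$$

This is a packing version of the total sensitivity of Langberg and Schulman [2010].

**Theorem 3.** *For every $T$, every two-sided task policy satisfies*
$$\epsilon_{\rm task}\le\alpha^{40n^*+24}\,\epsilon_{\rm base}.$$
*For reach-avoid, the same holds with the exponent multiplied by $\ln(e/\epsilon_{\rm base})$.*

A model with $k$ states has $n^*\le k$, so this recovers the finite-state factor $\alpha^{O(k)}$. The condition is also necessary in the following sense.

**Corollary 2.** *Suppose $\mathcal P$ is closed under the maps $m\mapsto\psi m/\int\psi\,dm$, for bounded $\psi\ge0$ with $\int\psi\,dm>0$. If its code size $n(1/4)$ is finite, then $\Gamma_2(T)=O(1)$. Otherwise $\Gamma_2(T)=e^{\Theta(T)}$.*

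## 5 Property Violation under the Maximum Policy Ratio Alone

A one-sided policy can suppress an action completely, and so wait indefinitely where the base policy would leave. This costs a factor $T$ for each message the environment can store reliably.

**Theorem 4.** *In any environment, for $\omega,\delta\in(0,1)$ and $\eta\in(0,1]$, put $\rho=\delta(1-\omega)/4$ and*
$$A=\frac{1+\delta}{1-\delta}\,n(\omega),\qquad B=\frac{8n(\eta)+5}{\rho},\qquad C=\frac4{\rho\ln(1+\rho/(2\eta))}.$$
*Every one-sided task policy satisfies*
$$\epsilon_{\rm task}\le e^2\alpha^{A+B}\,T^A\,\bigl(\epsilon_{\rm base}+\alpha^{-T}\bigr)^{\alpha^{-C}}.$$

With $\eta=1$, a single finite code size $n(\omega)$ suffices for a polynomial bound. When $\omega^*=0$, we can take $\eta$ small, which brings the last exponent arbitrarily close to $1$.

## 6 Training for Tasks, Under a Shorter Horizon

The bounds hold simultaneously for all admissible task policies. One scenario certificate therefore covers each episode of any training procedure.

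Theorem 4 applies directly to the projected policies of SPoRt. To use Theorems 2 and 3, compute the SPoRt projection $\pi_{\rm proj}$ with maximum ratio $1+\alpha$, and at each step draw the action from
$$\alpha^{-1}\pi_{\rm base}+(1-\alpha^{-1})\pi_{\rm proj}.$$
Its ratio to the base policy lies in $[1/\alpha,\alpha]$. A target $\epsilon_{\max}>\epsilon_{\rm base}$ then permits $\ln\alpha=\ln(\epsilon_{\max}/\epsilon_{\rm base})/(2H)$. With bounded densities and fixed violation levels, the permitted change per step is of order $\ln\ln T/\ln T$. Bound (1) permits order $1/T$.

## 7 The Trichotomy in Action: Case Studies

Consider $s_{t+1}=f(s_t,a_t)+\xi_t$ in $\mathbb R^d$. The noise is i.i.d., and $f$ is an unknown measurable function with $|f|\le R$, where $R>0$.

**Case 1: No noise.** Point masses give arbitrarily large error-free codes. Hence $\omega^*=1$ and the cost is exponential.

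**Case 2: Noise with any density.** The translates of the density form a compact subset of $L^1$. If $J$ balls of radius $\omega/2$ centred at translates cover it, then $n(\omega)\le2J/\omega$. Hence $\omega^*=0$. For nondegenerate Gaussian noise, any two of these translates overlap by a fixed amount, so $n_0=1$. The original SPoRt constraint then needs only $T^{1+o(1)}$ scenarios.

**Case 3: Intermittent noise.** Let $\xi_t=0$ with probability $q\in(0,1)$, and let it have a density otherwise. Singletons give $n(\omega)=\infty$ for $\omega<q$, and Case 2 gives $n(\omega)<\infty$ for $\omega>q$. Hence $\omega^*=q$ and the cost is polynomial.

If episodes also end on leaving a bounded region, Gaussian noise gives a horizon-free certificate.

**Proposition 1.** *Let $\xi_t\sim\mathcal N(0,\nu^2I)$, let $\mathcal S$ lie in the ball of radius $R$ about the origin, and let each point outside $\mathcal S$ count as hazard or goal. Then $n^*\le4e(1+4R/\nu)^d$.*

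The exponent in Theorem 3 is then governed by the number of noise-sized cells in the domain, even when $f$, the hazard set and the policies vary arbitrarily within a cell.

## 8 Limits to Shortening the Horizon

The bounds need prior knowledge of the noise level. Their constants are large, and code sizes can grow exponentially with dimension, so they do not improve on (1) for episodes as short as those in the SPoRt experiments.

Time-homogeneity is essential. With one state, let the base policy stop safely with probability $1-1/\alpha$ per step, and let the task policy never stop. If surviving all $T$ steps counts as a violation, (1) is an equality. The same example shows that Theorem 4 cannot extend to reach-avoid.

Our lower bounds concern certificates based on the base policy's violation probability. We do not determine the polynomial degree when $0<\omega^*<1$.

## 9 Conclusions

The cost of transferring a safety certificate between policies is determined by how reliably the environment can store information. It is exponential only if arbitrarily many messages can be stored almost without error. Under every other noise model, polynomially many scenarios certify a fixed policy ratio at every step of the episode.

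# Appendices

## A Extension to LTL

Taking the product with a deterministic automaton with state set $\mathcal Q$ multiplies $n(\omega)$ and $n^*$ by at most $|\mathcal Q|$. To see this, group the sets of a code by the automaton state from which they are entered. Each group pulls back to a code in $\mathcal S$, and so does the weight $\psi$. Our bounds therefore cover safety formulae. Theorem 3 extends to all formulae.

**Corollary 3.** *Consider an environment that never terminates, and an LTL formula $\varphi$ with a deterministic parity automaton on $\mathcal Q$. On infinite trajectories, every two-sided task policy satisfies*
$$\mathbb P_{\rm task}(\neg\varphi)\le\alpha^{40|\mathcal Q|n^*+24}\,\mathbb P_{\rm base}(\neg\varphi).$$

*Proof.* We use multiple discount factors, as in de Alfaro et al. [2003]. A run is accepted if the largest priority $j^*$ that it sees infinitely often is even. At a product state of priority $j$, terminate with probability $\zeta_j\in(0,1)$, in $\mathsf g$ if $j$ is even and in $\mathsf h$ otherwise. This leaves $n^*$ unchanged. Letting $T\to\infty$ in Theorem 3 gives the stated inequality for the probabilities of reaching $\mathsf h$.

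Fix a run and send $\zeta_0,\zeta_1,\dots$ to zero in that order. For fixed $\zeta_{j^*}$, termination occurs in finite time, so the probability that a lower priority causes it tends to zero. Higher priorities occur finitely often, so their contribution vanishes in the outer limits. The probability of a wrong verdict thus has iterated upper limit zero.

By the reverse Fatou lemma, the same holds after integrating over the sum of the two trajectory laws. Along a suitable sequence of vectors $\zeta$, both hazard probabilities therefore converge to the violation probabilities. ∎

## B Proofs of Theorems

We bound the expected total movement of the martingale of conditional violation probabilities. A similar quantity controls sensitivity in regular branching programs [Braverman et al., 2014]. We also use the monotonicity of optimal values in time, which Zhou et al. [2026] exploit for finite MDPs.

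### B.1 Levels, Grids and Windows

For a random variable $X\in[0,1]$ with mean $v$, put
$$G(\lambda)=\min(v,\lambda)-\mathbb E\min(X,\lambda),\qquad\sigma=G(v)=\tfrac12\mathbb E|X-v|.$$
Then $G(\lambda)=\mathbb E(\lambda-X)_+$ for $\lambda\le v$, and $G(\lambda)=\mathbb E(X-\lambda)_+$ for $\lambda\ge v$. So $G$ is nonnegative, $1$-Lipschitz and unimodal, and it vanishes outside $(0,1)$. If $\sigma>0$, the *window* of $X$ is the closed interval
$$I=\{\lambda:G(\lambda)\ge\sigma/4\}\subset(0,1).$$

For a martingale $(M_t)$, the symbols $G_t$ and $\sigma_t$ refer to the conditional law of $M_{t+1}$ given the past. The first lemma is a discrete form of Tanaka's formula.

**Lemma 1.** *Let $(M_t)$ be a martingale in $[0,1]$ with mean $\epsilon>0$, and let $c_t\ge0$ be deterministic. Then $\sum_t\mathbb EG_t(c_t)$ is at most $\min(c_0,\epsilon)$ if $(c_t)$ is nonincreasing, and at most $\epsilon\ln(e/\epsilon)$ if it is nondecreasing. Moreover,*
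$$\sum_t\mathbb E\int_0^1G_t(\lambda)\frac{d\lambda}\lambda\le\epsilon\ln(e/\epsilon).\tag{2}$$

*Proof.* Telescoping gives, with oriented integrals,
$$\sum_{t<T}\mathbb EG_t(c_t)\le\int_0^{c_0}\mathbb P(M_0>x)\,dx+\sum_{t=1}^{T-1}\int_{c_{t-1}}^{c_t}\mathbb P(M_t>x)\,dx.$$
In the nonincreasing case the last sum is nonpositive. In the nondecreasing case, Markov's inequality bounds the right side by $\int_0^1\min(1,\epsilon/x)\,dx=\epsilon\ln(e/\epsilon)$. For (2), integrate the first bound over constant sequences. ∎

Consider a family of pairs $(t,I)$, where $t$ is a time and $I\subseteq[0,1]$ is a nonempty closed interval. A *chain* is a sequence of pairs with $t_1\le\dots\le t_k$ and $\max I_i<\min I_{i+1}$. The next proof uses the ranking argument of Mirsky [1971].

**Lemma 2.** *If every chain has length at most $k$, there are $k$ nonincreasing sequences $(c_t^j)_t$ in $[0,1]$ such that each pair $(t,I)$ has $c_t^j\in I$ for some $j$.*

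*Proof.* Rank each pair by the length of the longest chain ending there. Let $c_t^j$ be the supremum of $\min I'$ over pairs $(t',I')$ of rank $j$ with $t'\ge t$, or $0$ if there are none. This is nonincreasing in $t$.

If $(t,I)$ has rank $j$, then $c_t^j\ge\min I$. Every pair in the supremum has $\min I'\le\max I$, since otherwise its rank would exceed $j$. Hence $c_t^j\le\max I$. ∎

A *value function* is a measurable function from states to $[0,1]$ that equals $1$ at $\mathsf h$ and $0$ at $\mathsf g$.

**Lemma 3.** *Let $V_1\ge\dots\ge V_T$ be value functions, and let $n=n(\omega)$ be finite. There are $n$ nonincreasing sequences $z_t^1\le\dots\le z_t^n$ in $[0,1]$ with the following property. Any closed interval $J$ such that*
$$p(\{y\in\mathcal S:V_{t+1}(y)\in J\}\mid s,a)>\omega\quad\text{for some }(s,a)$$
*contains some $z_t^j$.*

*Proof.* We may intersect $J$ with $[0,1]$. Along a chain of such pairs $(t_i,J_i)$, the functions decrease while the intervals strictly increase. The sets $\{y\in\mathcal S:V_{t_i+1}(y)\in J_i\}$ are therefore disjoint, and the chain has length at most $n$. Apply Lemma 2 and sort the sequences at each time. Sorting preserves monotonicity. ∎

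We call these points, together with $0$ and $1$, the *$\omega$-grid*. The open intervals between consecutive grid points are its *cells*. Under any mixture of transition laws, $V_{t+1}$ falls in a given cell with probability at most $\omega$. This follows by exhausting the cell with closed intervals.

The $n$ points $z_t^j$ and the $n+1$ midpoints of consecutive grid points are the *markers*. They form $2n+1$ nonincreasing sequences. A single value function has a constant grid. If $(V_t)$ is nondecreasing, reversing time gives nondecreasing grids and markers.

**Lemma 4.** *Suppose $X$ has $\sigma>0$ and falls in each cell of a grid with probability at most $\eta$. Then its window contains either a marker or an interval of length $\sigma/(2\eta)$ with endpoint $v$.*

*Proof.* If the window $[a,b]$ contains no marker, it lies in one half of a cell $(z,z')$. By symmetry, take the left half, so that $b-v\le z'-b$. Then
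$$\tfrac34\sigma=\int_v^b\mathbb P(X>\lambda)\,d\lambda\le(b-v)\eta+(z'-b)\mathbb P(X\ge z')\le(b-v)\eta+\tfrac14\sigma.\qquad∎$$

### B.2 From Policy Ratios to Martingale Increments

For a Markov policy, let $V_t(s)$ be the probability of violation from state $s$ at time $t$. Then $M_t=V_t(s_t)$ is a martingale. Call the policy *monotone* if $V_t$ is nonincreasing in $t$ (for safety) or nondecreasing in $t$ (for reach-avoid).

**Lemma 5.** *Suppose every monotone policy with violation probability $\epsilon\ge\epsilon_{\rm base}$ satisfies $\sum_t\mathbb E\sigma_t\le H\epsilon$. Then every two-sided task policy satisfies $\epsilon_{\rm task}\le\alpha^{2H}\epsilon_{\rm base}$.*

*Proof.* For $\theta\in[0,1]$ and a two-sided density $w$, let $\Phi(\theta,w)$ be the violation probability of the policy $(1-\theta+\theta w)\pi_{\rm base}$. Put $\epsilon(\theta)=\sup_w\Phi(\theta,w)$. Then $\epsilon(0)\le\epsilon_{\rm base}$ and $\epsilon(1)\ge\epsilon_{\rm task}$. The functions $\Phi(\cdot,w)$ are Lipschitz with constant $T\alpha^T$, so $\epsilon(\cdot)$ is too.

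Backward induction gives a Markov maximizer. At each state it sets $w=\alpha$ on the fraction $1/(1+\alpha)$ of base actions with the largest expected next value, and $w=1/\alpha$ on the rest. Tied actions share a common intermediate value, which makes the choice measurable.

The Bellman operator preserves order and does not depend on time. On $\mathcal S$ we have $V_T=0$ for safety and $V_T=1$ for reach-avoid. The maximizer is therefore monotone.

Let $\theta\in(0,1)$ be a point of differentiability of $\epsilon$, with maximizer $w$. The nonnegative function $\epsilon-\Phi(\cdot,w)$ vanishes at $\theta$, so
$$\epsilon'(\theta)=\partial_\theta\Phi(\theta,w)=\sum_t\mathbb E[\chi_tM_T],\qquad\chi_t=\frac{w_t-1}{1+\theta(w_t-1)},$$
with expectations under the maximizing policy. The score $\chi_t$ has conditional mean zero and is known at time $t+1$. Each term therefore equals $\mathbb E[\chi_t(M_{t+1}-M_t)]$. The score lies in a fixed interval of length
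$$r(\theta)=\frac{\alpha-1}{1+\theta(\alpha-1)}+\frac{1-1/\alpha}{1-\theta(1-1/\alpha)}.$$
Subtracting the lower endpoint of this interval from $\chi_t$ bounds the term by $r(\theta)\mathbb E(M_{t+1}-M_t)_+=r(\theta)\mathbb E\sigma_t$.

Thus $\ln\max\{\epsilon(\theta),\epsilon_{\rm base}\}$ has derivative at most $Hr(\theta)$ almost everywhere. Finally, $\int_0^1r(\theta)\,d\theta=2\ln\alpha$. ∎

### B.3 Proof of Theorem 2

We may assume that $n(\eta)$ and $n(1/2)$ are finite. Fix a monotone policy with violation probability $\epsilon\ge\epsilon_{\rm base}$, and form the $\eta$-grid and the $1/2$-grid of its value functions. Consider safety first. At a given step, write $v=M_t$ and drop the index from $\sigma_t$ and $G_t$. There are three kinds of step.

*Steps with $\sigma\le v/T$.* These contribute at most $\epsilon$ to $\sum_t\mathbb E\sigma_t$.

*Steps whose window contains a marker $z$ of the $\eta$-grid.* Here $\sigma\le4G(z)$. By Lemma 1, these contribute at most $4(2n(\eta)+1)\epsilon$.

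*All other steps.* By Lemma 4, the window extends a distance $\sigma/(2\eta)$ to one side of $v$. By Markov's inequality, $|M_{t+1}-v|\le4\sigma$ with conditional probability greater than $1/2$. Some point $z$ of the $1/2$-grid therefore satisfies $|z-v|\le4\sigma$, and
$$\int_0^1\frac{G(\lambda)\,d\lambda}{|\lambda-z|+\sigma}\ge\frac\sigma4\int_0^{\sigma/(2\eta)}\frac{dx}{x+5\sigma}=\frac\sigma4\ln\Bigl(1+\frac1{10\eta}\Bigr).$$
For $\lambda\ge2z$, the denominator on the left is at least $\lambda/2$. For $\lambda<2z$, use $z\le v+4\sigma\le(T+4)\sigma$ and substitute $\lambda=xz$. Summing over the points $z_t^j$ of the $1/2$-grid, including $1$ but not $0$, gives
$$\frac\sigma4\ln\Bigl(1+\frac1{10\eta}\Bigr)\le2\int_0^1G(\lambda)\frac{d\lambda}\lambda+\sum_{j=1}^{n(1/2)+1}\int_0^2\frac{G(xz_t^j)\,dx}{|x-1|+\frac1{T+4}}.$$
For each $x$ and $j$, the sequence $(xz_t^j)_t$ is nonincreasing. The weight in the last integral has total mass $2\ln(T+5)$. By Lemma 1, the expected sum of the right side over all steps is at most
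$$2\epsilon\ln(e/\epsilon)+2\epsilon\,(n(1/2)+1)\ln(T+5).$$

The three contributions total at most $H\epsilon$, and Lemma 5 applies. For reach-avoid the sequences are nondecreasing, so Lemma 1 costs an extra factor of at most $\ln(e/\epsilon_{\rm base})$. ∎

### B.4 Proof of Theorem 3

Assume $n^*$ is finite, and fix a monotone policy for safety. For each time $t$ and state with $\sigma_t>0$, form the pair consisting of $t$ and the window of the next value. We show that every chain of these pairs has length at most $5n^*+3$.

Take a chain of length $k$. Its $i$th member has a time $t_i$, a next-state law $m_i$, a variable $X_i=V_{t_i+1}$ with mean $v_i$ and deviation $\sigma_i$, and a window $[a_i,b_i]$. As functions of the state, $X_1\ge\dots\ge X_k$. Write $\mathbb E_i$ for integration against $m_i$.

*Step 1: merge the functions.* Let $i(\lambda)$ be the least $i$ with $\lambda\le b_i$, or $k$ if there is none. Define the value function
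$$W(y)=\int_0^1\mathbf 1\{X_{i(\lambda)}(y)>\lambda\}\,d\lambda.$$
The integrand is nonincreasing in $\lambda$, so it equals $\mathbf 1\{W(y)>\lambda\}$ except at one point. For almost every $\lambda$, it follows that $m_i(W>\lambda)$ equals $m_i(X_i>\lambda)$ inside the $i$th window, is no larger to its right, and is no smaller to its left. Integrating gives
$$\begin{gathered}\mathbb E_i(a_i-W)_+\le\tfrac14\sigma_i,\qquad\mathbb E_i(v_i-W)_+\le\sigma_i,\\ \mathbb E_i(W-b_i)_+\le\tfrac14\sigma_i,\qquad\mathbb E_i(W-v_i)_+=\tfrac34\sigma_i+\mathbb E_i(W-b_i)_+.\end{gathered}\tag{3}$$
Also, $v_i-a_i$ and $b_i-v_i$ are both at least $\frac34\sigma_i$, since $G$ is $1$-Lipschitz.

*Step 2: choose a weight.* Form the $1/4$-grid of $W$, noting that $n(1/4)\le n^*$. Let $\psi(y)$ be the distance from $W(y)$ to this grid. The windows are disjoint, so at most $2n^*+1$ of them contain a marker. Each remaining window lies in one of at most $2n^*+2$ half-cells.

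Suppose $[a_i,b_i]$ lies in the left half of a cell $(z,z')$. Then $z'-b_i\ge b_i-a_i\ge\frac32\sigma_i$, so (3) gives $m_i(W\ge z')\le\frac16$. Hence $m_i(W\le z)\ge1-\frac14-\frac16=\frac7{12}$. Using (3) again,
$$a_i-z\le\tfrac37\sigma_i,\qquad v_i-z\le\tfrac{12}7\sigma_i.$$
The first inequality and $v_i-a_i\ge\frac34\sigma_i$ give
$$v_i-z\ge2(a_i-z).\tag{4}$$
The second, together with $\psi\le|W-z|$, gives
$$\mathbb E_i\psi\le\mathbb E_i(z-W)_++(v_i-z)\,m_i(W>z)+\mathbb E_i(W-v_i)_+\le\bigl(\tfrac14+\tfrac57+1\bigr)\sigma_i<2\sigma_i.$$

*Step 3: build a reweighted code.* Suppose window $i+1$ lies in the same half-cell. Applying (4) to it gives $v_{i+1}>2b_i-z>2b_i-v_i$. Thus $W-v_i\le2(W-b_i)$ whenever $W>v_{i+1}$. On the set $B_i=\{v_i<W\le v_{i+1}\}$ we have $\psi=W-z\ge W-v_i$. By (3),
$$\mathbb E_i[\psi\mathbf 1_{B_i}]\ge\mathbb E_i(W-v_i)_+-2\mathbb E_i(W-b_i)_+\ge\tfrac12\sigma_i>\tfrac14\mathbb E_i\psi.$$
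Since $m_i$ is a mixture of transition laws, one of those laws also gives $B_i$ more than a quarter of its $\psi$-weighted mass. Right half-cells are symmetric, with $B_i=\{v_{i-1}\le W<v_i\}$.

The sets $B_i$ are disjoint subsets of $\mathcal S$, so there are at most $n^*$ of them. Only one window in each half-cell fails to produce such a set. Therefore
$$k\le(2n^*+1)+(2n^*+2)+n^*=5n^*+3.$$

By Lemma 2, $5n^*+3$ nonincreasing sequences meet all the windows. Lemma 1 gives $\sum_t\mathbb E\sigma_t\le4(5n^*+3)\epsilon$, and Lemma 5 completes the proof for safety. For reach-avoid, reverse time in the definition of a chain and use the nondecreasing case of Lemma 1. ∎

### B.5 Proof of Theorem 4

Assume that $A$ and $B$ are finite and that $\epsilon_{\rm task}>0$. Put $\gamma_T=T/(T+1)$, so that $\gamma_T^T\ge1/e$. If $\gamma_T\le1/\alpha$, the claimed bound exceeds $1$. So assume $\gamma_T>1/\alpha$.

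Let $\tau$ be the hitting time of $\mathsf h$. Some stationary one-sided policy $\pi$ maximizes $\mathbb E\gamma_T^\tau$ among all one-sided policies. Indeed, the Bellman operator is a contraction, and its maximum is attained measurably as in Lemma 5. Put $F(\gamma)=\mathbb E_\pi\gamma^\tau$. Since $\mathbb P_{\rm base}(\tau=t)\ge\alpha^{-t}\mathbb P_\pi(\tau=t)$,
$$F(\gamma_T)\ge\epsilon_{\rm task}/e,\qquad F(1/\alpha)\le\epsilon_{\rm base}+\alpha^{-T}.\tag{5}$$

Fix $\gamma\in(0,1)$ and let $V(s)=\mathbb E_\pi[\gamma^\tau\mid s_0=s]$. Modify the chain so that each transition from $\mathcal S$ is redirected to $\mathsf g$ with probability $1-\gamma$. In the modified chain, $M_t=V(s_t)$ is a martingale with mean $F=F(\gamma)$, and
$$\gamma F'(\gamma)=\sum_{t\ge0}\mathbb P(t<\tau<\infty)=\sum_{t\ge0}\mathbb E[M_t;\,s_t\in\mathcal S].\tag{6}$$

At a state of $\mathcal S$ with value $v>0$, let $s'$ be an unmodified next state. Put $Y=V(s')$ and $u=\mathbb EY$, so that $v=\gamma u$. The symbols $G$ and $\sigma$ refer to the modified transition. We split (6) into three cases.

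*Case (a): $\mathbb P(s'\in\mathcal S,\ |Y-u|\le\delta u)>\omega$.* By Lemma 3, one of $n(\omega)$ fixed points $z$ satisfies $|z-u|\le\delta u$. The level $\lambda=\gamma z/(1+\delta)$ lies between $\frac{1-\delta}{1+\delta}v$ and $v$. Redirection to value $0$ gives $G(\lambda)\ge(1-\gamma)\lambda$. By Lemma 1, these states contribute at most $AF/(1-\gamma)$.

*Case (b): $\mathbb P(s'=\mathsf h)\ge(1-\omega)/2$.* Here $v\le\gamma\le\rho^{-1}\gamma\,\mathbb P(s'=\mathsf h)$. The one-step hazard probabilities $\gamma\,\mathbb P(s'=\mathsf h)$ have expected sum $F$. These states contribute at most $F/\rho$.

*Case (c): neither holds.* Then $\mathbb P(|Y-u|>\delta u)\ge(1-\omega)/2$, so $\sigma\ge\gamma\mathbb E(Y-u)_+\ge\rho v$. Apply Lemma 4 with the $\eta$-grid of $V$. Either $\sigma\le4G(z)$ for a marker $z$, or
$$\int_0^1G(\lambda)\frac{d\lambda}\lambda\ge\frac\sigma4\ln\Bigl(1+\frac\rho{2\eta}\Bigr).$$
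By Lemma 1, these states contribute at most $(8n(\eta)+4)F/\rho+CF\ln(e/F)$.

With $\phi=\ln(e/F)$, the three cases give $-\gamma\phi'\le A/(1-\gamma)+B+C\phi$. Hence
$$-(\gamma^C\phi)'\le\frac A{\gamma(1-\gamma)}+\frac B\gamma.$$
Integrating from $1/\alpha$ to $\gamma_T$ yields
$$\alpha^{-C}\phi(1/\alpha)\le\phi(\gamma_T)+A\ln(\alpha T)+B\ln\alpha.$$
Substituting (5) proves the theorem. ∎

### B.6 Proof of Theorem 1

**Upper bounds.** The first row follows from (1).

If $\omega^*<1$, choose $\omega\in(\omega^*,1)$ and $\eta=1$. Theorem 4 gives $\Gamma_2\le\Gamma_1=O(T^{A\alpha^C})$.

If $\omega^*=0$, choose $\omega$ with $n(\omega)=n_0$, then $\delta$ small, then $\eta$ small. This brings $A\alpha^C$ arbitrarily close to $n_0$, which bounds $\Gamma_1$.

For $\Gamma_2$, suppose $\epsilon_{\rm task}>\epsilon_{\max}$ and put $u=\ln(1/\epsilon_T(\pi_{\rm base}))$, which is finite by (1). Theorem 2 gives $u\le K_\eta+c_\eta(\ln T+u)$. Here $K_\eta$ is finite, neither constant depends on $T$ or on the environment, and $c_\eta\to0$ as $\eta\to0$. Hence $\ln\Gamma_2=o(\ln T)$.

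**Lower bounds from reliable codes.** Suppose $n_0\ge k$. For any $\omega<1$, choose a partition $B_1,\dots,B_k$ of $\mathcal S$ and laws $m_i\in\mathcal P$ with $m_i(B_i)>\omega$. We can imitate any MDP with $k$ nonterminal states by treating $B_i$ as state $i$ and implementing a move to $i$ as a draw from $m_i$. Violation probabilities change by at most $T(1-\omega)$. Letting $\omega\to1$, we may therefore use such finite MDPs directly.

If $\omega^*=1$, every $k$ is available. For $\Gamma_1$, take a path of $T$ states leading to $\mathsf h$, with one action that advances and one that exits to $\mathsf g$. The base policy advances with probability $1/\alpha$, and the task policy always advances. This gives $\Gamma_1\ge\alpha^T$.

For $\Gamma_2$, use two actions. Let the base and task policies choose the first with probabilities
$$\frac1{1+\alpha}\quad\text{and}\quad\frac\alpha{1+\alpha},\tag{7}$$
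respectively. The task policy is two-sided. Count the uses of the first action, and enter $\mathsf h$ when the count exceeds $T/2$. By Hoeffding's inequality, $\epsilon_{\rm task}\to1$, while the base policy violates with probability $e^{-\Omega(T)}$.

If $n_0$ is finite, shorten the path to $n_0$ states. Let an attempt to advance succeed with probability $q=(\ln T)/T$ and otherwise leave the state unchanged. Then $\epsilon_{\rm task}\to1$, while the base policy passes each state with probability at most $q/(\alpha-1)$. Hence $\Gamma_1\ge T^{n_0-o(1)}$.

**Ladders.** The remaining bound uses runs of successes, a device from finite-memory testing [Cover, 1969]. A *ladder* has rungs $0,\dots,k$. The first action climbs one rung with probability $\omega$ and otherwise returns to rung $0$. The second action always returns to rung $0$.

Place a fixed number $n$ of ladders in series, so that the top of each is rung $0$ of the next and the last top is $\mathsf h$. Independently, let each step exit to $\mathsf g$ with probability $q=(\ln T)/T$. Use the policies (7) and put $x=\omega/(1+\alpha)$. Apart from exits, a step climbs with probability $x$ under the base policy and $\alpha x$ under the task policy.

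Let $k$ be the largest integer with $(\alpha x)^k\ge(\ln T)^3/T$, so that $k=O(\ln T)$. Without exits, the task policy climbs one ladder in expected time at most $k(\alpha x)^{-k}=O(T/\ln^2T)$. This is $o(1/q)$ and $o(T)$, so $\epsilon_{\rm task}\to1$.

By a union bound over starting times, the base policy climbs a given ladder before exiting with probability at most $x^k/q$. The maximality of $k$ then gives
$$\epsilon_T(\pi_{\rm base})\le\Bigl(\frac{\alpha^{-k}\ln^2T}{\alpha x}\Bigr)^n.\tag{8}$$

**Realizing a ladder.** Suppose $n(\omega)=\infty$. For every $k$ and $\zeta>0$, there are disjoint sets $B_0,\dots,B_{k-1}$ and laws $m_i\in\mathcal P$ with
$$m_i(B_i)>\omega,\qquad\sum_{j\ne i}m_i(B_j)\le\zeta.\tag{9}$$
This is a finite form of a lemma of Rosenthal [1970]. To prove it, choose $k$ members at random from a code of size $N$. The expected sum of all the cross terms is at most $k(k-1)/(N-1)$, and $N$ can be arbitrarily large.

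Treat $B_i$ as rung $i$ for $1\le i<k$, and the rest of $\mathcal S$ as rung $0$. Implement a return by drawing from $m_0$. Implement an attempt at rung $i<k$ by mixing $m_i$, with weight $\omega/m_i(B_i)$, and $m_0$. For rung $k$, mix the point mass at $\mathsf h$, with weight $\omega$, and $m_0$. As $\zeta\to0$, this reproduces one ladder.

If $\omega^*>0$, fix $\omega\in(0,\omega^*)$. Then $k=\Theta(\ln T)$, and (8) with $n=1$ gives $\Gamma_1\ge\Gamma_2\ge T^{\Omega(1)}$. ∎

### B.7 Proofs of Corollaries 1 and 2 and Proposition 1

*Proof of Corollary 1.* Apply Theorem 2 with $\eta=L^{-1/2}$, $n(\eta)\le\kappa\sqrt L$ and $n(1/2)\le2\kappa$. This gives the bound on $H$. With $u$ as in B.6, it follows that
$$u\le\ln(1/\epsilon_{\max})+O\bigl((\kappa\ln T+u)\ln\alpha/\ln\ln T\bigr).$$
For large $T$, this yields the upper bound on $\Gamma_2$.

For the lower bound, take $n=\lceil\kappa\rceil-1\ge\kappa/2$ ladders with $\omega=1/\ln T$. Then $k=(1+o(1))\ln T/\ln\ln T$. Represent each rung $0$ by a set of volume $1/\kappa$, and each intermediate rung by a set of volume $\omega/\kappa$. The total volume is at most $n(1+k\omega)/\kappa$, which is below $1$ for large $T$.

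Draw next states uniformly within these sets. Conditional on not terminating, every transition has density at most $\kappa$. By (8), $\Gamma_2\ge\alpha^{(1-o(1))nk}$. Finally, this noise model has $\omega^*=0$ and $n_0=\lfloor\kappa\rfloor$, so Theorem 1 gives $\Gamma_1$. ∎

*Proof of Corollary 2.* By closure, every environment built on $\mathcal P$ has $n^*$ at most the code size $n(1/4)$ of $\mathcal P$. If this is finite, apply Theorem 3.

Otherwise, take sets and laws as in (9) with $\omega=1/4$, and reweight by the indicator of $\bigcup_iB_i$. The reweighted law $m_i$ gives $B_i$ probability at least $1/(1+4\zeta)$. Since $k$ and $\zeta$ are arbitrary, $\omega^*=1$, and Theorem 1 applies. ∎

*Proof of Proposition 1.* Rescale so that $\nu=1$. Consider a reweighted code of size $k$, with weight $\psi$ and Gaussian means $f_1,\dots,f_k$. Let $q_i$ be the probability density on $\mathcal S$ proportional to $\psi(y)e^{-|y-f_i|^2/2}$. The sets of the code are disjoint, so $k/4\le\int\max_iq_i$.

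For $y$ with $\psi(y)>0$, let $i(y)$ be the least index maximizing $q_i(y)$. For two such points, with $i=i(y)$ and $j=i(y')$,
$$\ln\frac{q_i(y)}{q_j(y)}\le\ln\frac{q_i(y)\,q_j(y')}{q_j(y)\,q_i(y')}=\langle f_i-f_j,\,y-y'\rangle\le\tfrac14\bigl|(y+f_i)-(y'+f_j)\bigr|^2.$$
The points $y+f_{i(y)}$ lie in a ball of radius $2R$, which is covered by at most $(1+4R)^d$ unit balls. Partition the points $y$ according to this cover, and fix one representative $y'$ in each class.

Within a class the right side is at most $1$, so $\max_iq_i\le e\,q_{i(y')}$ there. Each class contributes at most $e$ to the integral, and therefore $k\le4e(1+4R)^d$. ∎
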